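# Fully Dynamic MAP Inference of Determinantal Point Processes: A Trade-off That Is Tight under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to maintain the most likely configuration (MAP) of size $k$ of a determinantal point process (DPP) while points are inserted and deleted, with at most $n$ present at a time. For every integer $1\le\ell\le\lceil\log n\rceil$, our deterministic algorithm DYNAMIC-DPP approximates the largest determinant within a factor $O(\min\{k,\ell\})^k$. It uses $n^{1/\ell}\,\mathrm{poly}(k,\log n)$ amortized arithmetic operations and inner products per update. It stores all points that are present, and its bounds involve no condition number and no additive error.

Assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove a matching lower bound: for every constant $0<\epsilon<1/e$, no algorithm with update time $n^\epsilon\,\mathrm{poly}(k,\log n)$ achieves a factor $(1/(e\epsilon))^k$. Under SETH, the best factor at this update time is therefore $\Theta(1/\epsilon)^k$.

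## 1 Introduction

Many learning tasks call for a small set of items that are individually good and mutually dissimilar. Determinantal point processes, which originate in the study of fermions [Macchi, 1975], are a standard probabilistic model for such sets, with uses in summarization and search [Kulesza and Taskar, 2012]. In these applications the ground set both grows and shrinks. Products are withdrawn, articles expire, and users ask for their records to be erased.

Formally, let $\mathcal V$ be a set of vectors in $\mathbb R^d$, and let $V_S$ be the matrix whose rows are the vectors of $S\subseteq\mathcal V$. A DPP gives $S$ probability proportional to $\det(V_SV_S^T)=\mathrm{vol}^2(S)$, the squared volume of the parallelepiped that $S$ spans. The maximum a posteriori (MAP) problem of size $k$ asks for a set attaining

$$\mathrm{OPT}(\mathcal V)=\max_{S\subseteq\mathcal V,\ |S|=k}\mathrm{vol}^2(S).\tag{1}$$

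All approximation factors below refer to this objective. Offline, a factor $e^{k+o(k)}$ is achievable in polynomial time [Nikolov, 2015], and a factor $c^k$ is NP-hard for some $c>1$ [Di Summa et al., 2015].

For data that only grows, Mahabadi et al. [2020] gave a streaming algorithm with factor $\tilde O(k)^{k/\epsilon}$ that stores about $n^\epsilon k$ points. Bhaskara et al. [2020] then asked for a good solution at every moment, with little work per point. Their online algorithms achieve $k^{O(k)}$ at a cost that depends on a condition number $\Delta$, or $(k+\log(1/\eta))^{O(k)}$ with an additive error $\eta$. Both discard a point because the stored points dominate it, so neither survives the deletion of a stored point.

We consider the *fully dynamic* model, in which any point may be deleted. Any $k$ points could end up as the only survivors, so we let the algorithm keep all current points and measure its time per update. The best earlier guarantee we know of with polynomial dependence on the dimension comes from a tree of composable coresets. With depth $\ell$, it has update time about $n^{1/\ell}$ and factor $\tilde O(k)^{k\ell}$. When the time is only polylogarithmic in $n$, this factor is $n^{O(k)}$. We ask how close to the offline factor $2^{O(k)}$ a fast dynamic algorithm can get, and obtain the following results.

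- A deterministic algorithm, DYNAMIC-DPP, with amortized update time $n^{1/\ell}\,\mathrm{poly}(k,\log n)$ and factor $O(\min\{k,\ell\})^k$. It achieves $2^{O(k)}$ in time $n^\epsilon\,\mathrm{poly}(k,\log n)$ for any fixed $\epsilon>0$, and $O(\min\{k,\log n\})^k$ in time $\mathrm{poly}(k,\log n)$. (See Theorem 3.1.)

- A lower bound under randomized SETH. For constant $\epsilon<1/e$, update time $n^\epsilon\,\mathrm{poly}(k,\log n)$ does not suffice for a factor $(1/(e\epsilon))^k$. Thus the base of our approximation factor is optimal up to an absolute constant, and no algorithm achieves $2^{O(k)}$ in time $n^{o(1)}\mathrm{poly}(k)$. (See Theorem 3.5.)

Deletions are the source of the hardness. On the bounded integer inputs used in the lower bound, an insertion-only algorithm that stores its input achieves $14^k$ in amortized time $\mathrm{poly}(k)$ (Section D).

### 1.1 Related work

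Our results draw on three lines of work.

**Coresets.** Indyk et al. [2020] constructed composable coresets for (1) with factor $\tilde O(k)^k$, and showed that polynomial-size ones must lose $k^{k-o(k)}$. Simpler constructions appear in Mahabadi et al. [2019] and Gollapudi et al. [2023]. Woodruff and Yasuda [2022] gave online coresets for related high-dimensional problems. Chan [2009] maintains coresets under deletions, at a cost exponential in the dimension. We borrow the use of layers from that work, and the repeated peeling of coresets from Agarwal et al. [2008].

**Dynamic submodular maximization.** Monotone submodular functions can be maximized dynamically within a factor close to $1/2$ [Lattanzi et al., 2020, Monemizadeh, 2020]. The log-determinant need not be monotone or nonnegative, and approximating it within a constant gives no multiplicative guarantee for (1). Chen and Peng [2022] proved query lower bounds using update sequences that traverse a tree. Our hard sequence has the same shape. Our vectors are explicit, however, so the hardness must be computational.

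**Fine-grained hardness of approximation.** Abboud et al. [2017] derived gap problems from SETH using a protocol of Aaronson and Wigderson [2009]. In their reductions, a satisfying assignment produces a pair of vectors with a large inner product. A volume gap needs a whole basis of such vectors. We obtain one by adding multiples of a vanishing polynomial, a device familiar from zero-knowledge proofs [Gennaro et al., 2013]. We also use long vectors to make a subspace irrelevant, as in the lower bound of Indyk et al. [2020].

## 2 Preliminaries

The set $\mathcal V$ of *live* points starts empty, and each update inserts or deletes one point. We are given a bound $n\ge2$ on $|\mathcal V|$. Points have identities, so two of them may carry the same vector. We assume that $d\ge k$ and ignore zero vectors. If $\mathcal V$ has rank less than $k$, the algorithm reports $\mathrm{OPT}=0$. An arithmetic operation, a comparison, or an inner product of two live points costs one unit of time. Logarithms are base 2, and $d(v,\mathcal H)$ is the distance from $v$ to a subspace $\mathcal H$.

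**Definition 2.1** (Mahabadi et al. [2019]). *A set $U\subseteq\mathcal V$ is an $\alpha$-coreset for $k$-directional height if $\max_{v\in\mathcal V}d(v,\mathcal H)\le\alpha\max_{u\in U}d(u,\mathcal H)$ for every subspace $\mathcal H$ of dimension $k-1$.*

A *weighting* $w$ assigns real weights to finitely many points. Weights are nonnegative unless we say that $w$ is signed. We write $\mathbf 1_P$ for the indicator of $P$, $w|_P$ for the restriction of $w$ to $P$, and $|w|=\sum_vw_v$. Define

$$A_w=\sum_vw_vvv^T,\qquad h_w(\mathcal H)=\sum_vw_v\,d(v,\mathcal H)^2,\qquad Z_j(w)=\sum_{|S|=j}\mathrm{vol}^2(S)\prod_{v\in S}w_v,$$

and let $Z=Z_k$. By the Cauchy–Binet formula, $Z_j(w)=e_j(A_w)$, the $j$th elementary symmetric function of the eigenvalues of $A_w$. It is affine in each weight. Hence $Z_j$ and its first and second derivatives can be computed from characteristic polynomials of weighted Gram matrices.

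Following Indyk et al. [2020], we write $w\preceq w'$ if $h_w(\mathcal H)\le h_{w'}(\mathcal H)$ whenever $\dim\mathcal H<k$. This relation is preserved under sums, and it follows from the pointwise inequality $w\le w'$.

For $w\ne0$, let $r=r(w)=\min\{k,\operatorname{rank}A_w\}$. The *gain* of a point $v$ is

$$g_w(v)=\frac{\partial_vZ_r(w)}{Z_r(w)},$$

where $\partial_v$ is the derivative in the weight of $v$. By homogeneity, $\sum_vw_vg_w(v)=r$ and $g_{tw}=g_w/t$ for $t>0$.

**Lemma 2.2.** *Let $w\ne0$ and $w'$ be weightings, and let $r=r(w)$.*

1. *If $w\preceq w'$, then $Z_j(w)\le Z_j(w')$ and $\partial_vZ_j(w)\le\partial_vZ_j(w')$ for all $v$ and all $1\le j\le k$.*
2. *If $w\le w'$, and either $v\in\operatorname{supp}w$ or $r=k$, then $g_{w'}(v)\le g_w(v)$.*
3. *For a signed weighting $x$ on $\operatorname{supp}w$, the quantity $\|x\|_w^2:=-\frac{d^2}{dt^2}\ln Z_r(w+tx)\big|_{t=0}$ is nonnegative, and $|h_x(\mathcal H)|\le\|x\|_w\,h_w(\mathcal H)$ whenever $\dim\mathcal H<k$. In particular,*
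$$d(v,\mathcal H)^2\le g_w(v)\,h_w(\mathcal H)\quad\text{for }v\in\operatorname{supp}w.\tag{2}$$

Part 2 is a form of the negative correlation of DPPs [Borcea et al., 2009]. Part 3 is a form of the Dikin ellipsoid bound for hyperbolic polynomials [Güler, 1997]. Section A of the supplement proves the versions stated here.

We use SETH [Impagliazzo and Paturi, 2001] in the following form. It follows from the usual randomized form by the sparsification lemma [Impagliazzo et al., 2001].

**Hypothesis 2.3** (SETH). *For every $\delta>0$ there is a constant $c$ such that no bounded-error randomized algorithm decides satisfiability of CNF formulas with $N$ variables and at most $cN$ clauses in time $O(2^{(1-\delta)N})$.*

## 3 Dynamic volume maximization

Section 3.1 describes the algorithm and Section 3.2 the lower bound. Complete proofs of both are in the supplement.

### 3.1 A layered algorithm

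**Theorem 3.1.** *For any integer $1\le\ell\le\lceil\log n\rceil$, the deterministic Algorithm 1 (DYNAMIC-DPP) has the following guarantees.*

1. *After every update, it returns $k$ live points $S$ with $\mathrm{OPT}(\mathcal V)\le O(\min\{k,\ell\})^k\,\mathrm{vol}^2(S)$, or correctly reports that $\mathrm{OPT}(\mathcal V)=0$.*
2. *It maintains a $12\sqrt k$-coreset for $k$-directional height, of size $\mathrm{poly}(k,\log n)$.*
3. *Its amortized update time is $n^{1/\ell}\,\mathrm{poly}(k,\log n)$. Besides the live points, it stores $n\,\mathrm{poly}(k,\log n)$ numbers.*
4. *If the inner products are rationals of at most $L$ bits, its bit complexity is larger by only a factor $\mathrm{poly}(k,\log n,L)$.*

**Outline.** The algorithm has $\ell$ layers. Each layer receives a set of points and finds a weighting of total weight $O(k)$ under which almost all of them have gain at most 2. The exceptions pass to the next layer, along with newly inserted points. Each weighting is spread over enough points to withstand many deletions, so the large layers are rebuilt rarely.

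To handle weightings with large support, we compress them. The next lemma is a dynamic version of a projection-cost preserving sketch [Cohen et al., 2015] that also controls the total weight.

**Lemma 3.2.** *Let $\sigma=(200k^2\lceil\log n\rceil)^2$. For a weighting $w$ on a fixed set $P$ of at most $n$ points, one can deterministically maintain a weighting $\mathrm{sk}(w)$ on at most $\sigma$ points of $\operatorname{supp}w$ such that*
$$e^{-1/(8k)}w\preceq\mathrm{sk}(w)\preceq e^{1/(8k)}w\qquad\text{and}\qquad|\mathrm{sk}(w)|\le2|w|.$$
*Initialization takes time $|P|\,\mathrm{poly}(k,\log n)$, and changing one weight takes time $\mathrm{poly}(k,\log n)$.*

The main technical step is the construction of one layer.

**Theorem 3.3.** *Given a set $P$ of at most $n$ points and an integer $m\ge1$, Algorithm 2 (COVER) returns in time $(|P|+1)\,\mathrm{poly}(k,\log n)$ a set $C\subseteq P$ and weightings $w,y$ on $P$ such that:*

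1. *$|P\setminus C|\le\beta m$, where $\beta=O(k^4\log^2n)$.*
2. *Every $v\in C$ lies in $\operatorname{supp}w$ and has $g_w(v)\le2$.*
3. *$|y|\le18k$, and $w\preceq y|_{P\setminus D}$ for every set $D$ of fewer than $m$ points.*

Part 3 holds for all $D$ at once, so deletions may be chosen with full knowledge of the data structure. To extract a solution we use a static routine, which combines local search on more than $k$ points [Madan et al., 2019] with greedy removal [Avron and Boutsidis, 2013].

**Lemma 3.4.** *Given a set $U$ of rank at least $k$, one can deterministically find in time $|U|\,\mathrm{poly}(k)$ a $k$-subset $S$ with $\mathrm{OPT}(U)\le14^k\,\mathrm{vol}^2(S)$.*

---

**Algorithm 1** DYNAMIC-DPP

Set $m_j=\lceil n^{1/\ell}\rceil^{\ell-j}$ for $0\le j\le\ell$. All sets start empty and all weightings start at zero. For update number $t=1,2,\ldots$:

1. If $v$ is inserted, add it to $R_0,\ldots,R_\ell$.
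2. If $v$ is deleted, remove it from every $R_j$ and set its weight to zero in every $y_j$.
3. For $j=1,\ldots,\ell$ in order, if $m_j$ divides $t$, rebuild layer $j$: set $(C_j,w_j,y_j)\leftarrow\text{COVER}(R_{j-1},m_j)$ and $R_j\leftarrow R_{j-1}\setminus C_j$.
4. Set $U\leftarrow R_\ell\cup\bigcup_{j=1}^\ell\operatorname{supp}\mathrm{sk}(y_j)$.
5. If $U$ has rank less than $k$, report $\mathrm{OPT}=0$. Otherwise return the set given by Lemma 3.4.

---

**Algorithm 2** COVER$(P,m)$

1. Set $Q\leftarrow P$. Repeat $m$ times, stopping early if $Q$ is empty: $Q\leftarrow Q\setminus\operatorname{supp}\mathrm{sk}(\mathbf 1_Q)$.
2. If $Q$ is empty, return $(\emptyset,0,0)$.
3. Set $C\leftarrow Q$, $\zeta\leftarrow1/(4n^2)$ and $z\leftarrow0$. From here on, $w$ denotes $\zeta\mathbf 1_Q+z$.
4. For $v\in C$, let $\hat g(v)$ be a power of two within a factor $\sqrt2$ of $g_{\mathrm{sk}(w)}(v)$. Let $B=\{v\in C:\hat g(v)>1\}$.
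5. If $|B|<8m$, return $\big(C\setminus B,\ w,\ 2z+\frac2n\mathbf 1_P\big)$.
6. Choose $8m$ points of $B$. Remove each chosen $v$ from $C$ and set $z_v\leftarrow1/(4m\hat g(v))$.
7. Multiply $\zeta$ and $z$ by $1-1/(4k)$, and go to step 4.

---

**Why is there no condition number?** Steps 4–7 are a batched form of the classical reweighting method for optimal design [Wynn, 1970]. The number of rounds depends on how far the starting weighting is from optimal. The uniform weighting $\zeta\mathbf 1_Q$ is always within a factor $n^{O(k)}$, but a single deletion could destroy its volume. Step 1 sets aside $m$ disjoint replacements for it, and one of them survives.

**Why do the losses not multiply?** In a tree of coresets, a point is represented by another point, which is represented by a third, and so on. Here every live point outside $R_\ell$ has small gain with respect to a single layer. The $\ell$ weightings are added, so their total weight is $O(k\ell)$ and the loss is $O(\ell)^k$. The lower bound of Indyk et al. [2020] does not apply, since it uses a number of parts that grows with $k$.

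### 3.2 A matching lower bound

**Theorem 3.5.** *Assume Hypothesis 2.3, and fix $0<\epsilon<1/e$. No randomized algorithm with expected amortized update time $n^\epsilon\,\mathrm{poly}(k,\log n)$, measured in bit operations on a RAM, reports after each update a number that lies in $[(e\epsilon)^k\,\mathrm{OPT},\ \mathrm{OPT}]$ with probability at least $2/3$. This holds even under all of the following restrictions.*

1. *$d=k=2^{O((\log\log n)^3)}$.*
2. *All entries are integers bounded by a constant that depends only on $\epsilon$.*
3. *The update sequence is fixed in advance, and always deletes the most recently inserted live point.*

An algorithm that returns a set can also report its squared volume, so the theorem applies to such algorithms too. Theorem 3.1 with $\ell=\lceil1/\epsilon\rceil$ matches it in the same model of computation.

**Outline.** Split the variables of a formula into $\ell$ blocks $x_1,\ldots,x_\ell$, and explore assignments depth first. Once $x_1,\ldots,x_{j-1}$ are fixed, we insert a family of vectors that encodes all assignments to $x_{j+1},\ldots,x_\ell$. Block $j$ appears in neither list, so there are only $2^{(1-1/\ell)N+o(N)}$ updates in total.

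Fixing $x_j$ selects a set $F_j$ of $k/\ell$ coordinates. Later families avoid $F_j$ and are much longer, so family $j$ matters only through its entries in $F_j$. Along a satisfying assignment, this family contains an orthogonal basis of those coordinates. If the formula is unsatisfiable, each of its vectors has at most about a $1/(\ell-j+1)$ fraction of its squared length there. One satisfying assignment works for all $j$ simultaneously, so the gaps multiply to about $(\ell!)^{k/\ell}$. Section C gives the full proof.

## 4 Conclusion

Under SETH, and for small constant $\epsilon$, the best factor for fully dynamic MAP inference with update time $n^\epsilon\,\mathrm{poly}(k,\log n)$ is $\Theta(1/\epsilon)^k$. A deterministic algorithm attains it with no dependence on conditioning. The lower bound does not decide whether $O(\min\{k,\log n\})^k$ is optimal at update time $\mathrm{poly}(k,\log n)$. Our constants and polynomials are large, the time bound is amortized, and we do not bound how often the solution changes.

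# Supplementary Material

## A Properties of gains – Full proof of Lemma 2.2

On symmetric $d\times d$ matrices, $e_k(X+tI)$ is a multiple of the $(d-k)$th derivative of $\det(X+tI)$, so all its roots in $t$ are real. The theorem of Gårding [1959] on hyperbolic polynomials therefore gives the following.

**Fact A.1.** *The connected component $\mathcal K$ of $\{A:e_k(A)\ne0\}$ containing $I$ is an open convex cone. For $A\in\mathcal K$ and symmetric $X$, there are real $\lambda_1,\ldots,\lambda_k$ with $e_k(A+tX)=e_k(A)\prod_i(1+t\lambda_i)$.*

A positive semidefinite (PSD) matrix of rank at least $k$ lies in $\mathcal K$, because $e_k>0$ on the segment joining it to $I$. Thus all PSD matrices lie in the closure of $\mathcal K$, and adding one to a member of $\mathcal K$ stays in $\mathcal K$.

*Proof of part 1.* We have
$$j!\,Z_j(w)=\sum_{u_1,\ldots,u_j}w_{u_1}\cdots w_{u_j}\mathrm{vol}^2(u_1,\ldots,u_j).$$
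Fix all points but one, and let $\mathcal H$ be their span. By the base times height formula, the sum over the remaining point is a nonnegative multiple of $h_w(\mathcal H)$. So replacing $w$ by $w'$ in one position at a time never decreases the total. The same argument applies to $(j-1)!\,\partial_vZ_j(w)=\sum w_{u_2}\cdots w_{u_j}\mathrm{vol}^2(v,u_2,\ldots,u_j)$.

*Proof of part 2.* Suppose first that $r=k$. It suffices to show $\partial_ug_x(v)\le0$ for all $x\ge w$ and all points $u$. For $u=v$, this derivative is $-g_x(v)^2$. For $u\ne v$, it is $\gamma-g_x(u)g_x(v)$, where $\gamma=\partial_u\partial_vZ(x)/Z(x)$. For all $a,b>0$, Fact A.1 shows that
$$\frac{Z(x+t(a\mathbf 1_{\{u\}}+b\mathbf 1_{\{v\}}))}{Z(x)}=1+\big(ag_x(u)+bg_x(v)\big)t+ab\gamma t^2$$
has only real roots. Hence $\gamma\le(ag_x(u)+bg_x(v))^2/(4ab)$. The infimum of the right side over $a,b$ is $g_x(u)g_x(v)$, as required.

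Now let $r<k$ and $v\in\operatorname{supp}w$. On the range of $A_w$, the function $e_r$ is the determinant, so $g_w(v)=v^TA_w^+v$, where $^+$ denotes the pseudoinverse. Let $c=v^TA_{w'}^+v>0$. For $v$ in the range of a PSD matrix $A$, we have $v^TA^+v=\sup_p(2\langle p,v\rangle-p^TAp)$. Therefore $c\le g_w(v)$. The matrix $A_{w'}-vv^T/c$ is PSD, so with $r'=r(w')$,
$$0\le e_{r'}(A_{w'}-vv^T/c)=Z_{r'}(w')\big(1-g_{w'}(v)/c\big).$$
Thus $g_{w'}(v)\le c\le g_w(v)$.

*Proof of part 3.* Write $\Pi_{\mathcal H}$ for the orthogonal projection onto $\mathcal H$, so that $h_x(\mathcal H)=\operatorname{tr}((I-\Pi_{\mathcal H})A_x)$.

Suppose $r=k$. Fact A.1, applied to $A_w$ and $A_x$, gives $\|x\|_w^2=\sum_i\lambda_i^2\ge0$. On the interval $|t|\,\|x\|_w<1$, the polynomial $Z(w+tx)$ has no zero, so $A_{w+tx}\in\mathcal K$. For such $t$, and for $\dim\mathcal H=k-1$, we get $e_k(A_{w+tx}+s\Pi_{\mathcal H})>0$ for all $s\ge0$.

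Expand $e_k$ as a sum of principal minors in an orthonormal basis that extends a basis of $\mathcal H$. The result has degree at most $k-1$ in $s$, and its coefficient of $s^{k-1}$ is $h_w(\mathcal H)+t\,h_x(\mathcal H)$. This coefficient must be nonnegative throughout the interval, which gives $|h_x(\mathcal H)|\le\|x\|_wh_w(\mathcal H)$. If $\dim\mathcal H<k-1$, then $I-\Pi_{\mathcal H}$ is a positive multiple of the average of $I-\Pi_{\mathcal H'}$ over all $(k-1)$-dimensional $\mathcal H'\supset\mathcal H$, and the bound follows by averaging.

If $r<k$, work in the range of $A_w$. There $\|x\|_w$ is the Frobenius norm of $A_w^{-1/2}A_xA_w^{-1/2}$. So both matrices $\|x\|_wA_w\pm A_x$ are PSD, and the bound again follows.

Finally, $\|\mathbf 1_{\{v\}}\|_w=g_w(v)$ because $Z_r$ is affine in $w_v$. This gives (2). □

## B Analysis of DYNAMIC-DPP – Full proofs

### B.1 Proof of Theorem 3.1

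We assume Lemma 3.2, Theorem 3.3 and Lemma 3.4, which are proved afterwards.

**Invariants.** We always have $R_0=\mathcal V$ and $U\subseteq\mathcal V$. After each update, $R_{j-1}\subseteq C_j\cup R_j$ for every $j\ge1$. Indeed, rebuilding layer $j$ establishes this inclusion, steps 1 and 2 preserve it, and a rebuild of layer $j-1$ is immediately followed by one of layer $j$. Hence
$$\mathcal V\subseteq C_1\cup\cdots\cup C_\ell\cup R_\ell.\tag{3}$$

Fewer than $m_j$ updates have occurred since layer $j$ was last rebuilt or initialized. Put $\bar y_j=2\,\mathrm{sk}(y_j)$. Theorem 3.3 and Lemma 3.2 give
$$|R_j|\le(\beta+1)m_j,\qquad w_j\preceq\bar y_j,\qquad|\bar y_j|\le72k,\qquad\operatorname{supp}\bar y_j\subseteq U.\tag{4}$$
The weightings $w_j$ may involve deleted points, but they are used only in the analysis. Since $m_\ell=1$, we have $|U|\le\beta+1+\ell\sigma$.

**Directional height.** Let $v\in\mathcal V\setminus R_\ell$. By (3), $v\in C_j$ for some $j$. For $\dim\mathcal H=k-1$, inequalities (2) and (4) give
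$$d(v,\mathcal H)^2\le2h_{w_j}(\mathcal H)\le2h_{\bar y_j}(\mathcal H)\le144k\max_{u\in U}d(u,\mathcal H)^2.$$
As $R_\ell\subseteq U$, this proves part 2.

**Approximation.** Let $O$ be an optimal set, and assume $\mathrm{vol}(O)>0$. Replace its points one at a time, each by the point of $U$ farthest from the span of the other $k-1$. By part 2, this shows $\mathrm{OPT}(\mathcal V)\le(144k)^k\mathrm{OPT}(U)$.

For the bound in terms of $\ell$, let
$$x=\mathbf 1_{O\cap R_\ell}+\sum_jw_j,\qquad\bar x=\mathbf 1_{O\cap R_\ell}+\sum_j\bar y_j.$$
By (3) and Theorem 3.3, $O\subseteq\operatorname{supp}x$, so $Z(x)>0$. Starting from $x$, add weight 1 to the points of $O\setminus R_\ell$, one at a time. Each such point lies in some $C_j$, and the current weighting is at least $w_j$. By Lemma 2.2(2) its gain is at most 2, so the addition multiplies $Z$ by at most 3. The final weighting is at least $\mathbf 1_O$, and hence $\mathrm{OPT}(\mathcal V)\le3^kZ(x)$.

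By (4), $x\preceq\bar x$, $|\bar x|\le73k\ell$, and $\bar x$ is supported on $U$. Lemma 2.2(1) now gives
$$\mathrm{OPT}(\mathcal V)\le3^kZ(\bar x)\le3^k\,\frac{|\bar x|^k}{k!}\,\mathrm{OPT}(U)\le(600\,\ell)^k\,\mathrm{OPT}(U).$$
Together with Lemma 3.4, the two bounds prove part 1.

**Time and space.** Layer $j$ is rebuilt once every $m_j$ updates, on a set of size at most $(\beta+1)m_{j-1}$. For $j=1$ this uses $m_0\ge n$. Its amortized cost, including the initialization of $\mathrm{sk}(y_j)$, is thus $(m_{j-1}/m_j)\,\mathrm{poly}(k,\log n)$, and $m_{j-1}/m_j\le2n^{1/\ell}$. Steps 1, 2, 4 and 5 take time $\mathrm{poly}(k,\log n)$. Each layer occupies space $n\,\mathrm{poly}(k,\log n)$. Summing over at most $\lceil\log n\rceil$ layers proves part 3.

**Bit complexity.** COVER runs for $O(k\log n)$ rounds (Section B.3), so $\zeta\ge n^{-O(1)}$ throughout. Since $w_vg_w(v)\le1$, each value $\hat g(v)$ used in step 6 is a power of two between $2$ and $2/\zeta$. Hence all weights have $\mathrm{poly}(k,\log n)$ bits. A sketch only doubles weights, $O(\log n)$ times each, or sets them to zero (Section B.2). All other numbers are computed afresh from these weights and the inner products, using ranks and characteristic polynomials of matrices of order $\mathrm{poly}(k,\log n)$. This proves part 4. □

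### B.2 Proof of Lemma 3.2

We follow the merge-and-halve method of Chazelle and Matoušek [1996].

**Thinning.** Let $w$ have support of size $t\ge1$, and put $p_v=w_vg_w(v)+w_v/|w|$. Then $\sum_vp_v\le k+1\le2k$, so at least $t/2$ points of the support have $p_v\le4k/t$. Call these points light. Consider the quadratic form
$$\Phi(x)=\|x\|_w^2+\Big(\sum_vx_v/|w|\Big)^2.$$
Set $x_v=\pm w_v$ on light points and $x_v=0$ elsewhere. Choose the signs one at a time, so that the cross terms between each point and the earlier points have nonpositive sum. The diagonal term of $v$ is at most $p_v^2$, so $\Phi(x)\le16k^2/t$. Replacing $x$ by $-x$ if necessary, at least half the signs are negative.

Then $w+x$ is nonnegative and has support of size at most $3t/4$. With $\delta=4k/\sqrt t$, Lemma 2.2(3) gives
$$(1-\delta)h_w\le h_{w+x}\le(1+\delta)h_w\qquad\text{and}\qquad|w+x|\le(1+\delta)|w|,$$
where the first inequalities hold on all subspaces of dimension less than $k$.

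**The tree.** Place the points of $P$ at the leaves of a binary tree of depth at most $\lceil\log n\rceil$. Each internal node adds the weightings of its children, then thins the sum while its support exceeds $\sigma$. Three thinnings suffice, since $2(3/4)^3<1$. Let $\mathrm{sk}(w)$ be the weighting at the root.

Each thinning has $\delta\le1/(50k\lceil\log n\rceil)$, and $e^{-2\delta}\le1-\delta$. By induction up the tree, the accumulated factor lies between $e^{-6/(50k)}$ and $e^{6/(50k)}$. As $6/50<1/8$, the stated bounds follow. A node is computed in time $\mathrm{poly}(\sigma)$, and changing a weight affects only the path from its leaf to the root. □

### B.3 Proof of Theorem 3.3

Step 1 removes at most $m\sigma$ points. It initializes one sketch and sets each weight to zero at most once, so it takes time $|P|\,\mathrm{poly}(k,\log n)$. If $Q$ becomes empty, all claims hold. Otherwise $\operatorname{supp}w=Q$ from step 3 on, so $r=r(w)$ stays fixed.

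By Lemmas 2.2(1) and 3.2, $r(\mathrm{sk}(w))=r$, and $g_{\mathrm{sk}(w)}$ is within a factor $e^{1/4}$ of $g_w$. These gains are positive on $Q$, by (2) with $\mathcal H=\{0\}$. Since $\sqrt2\,e^{1/4}<2$,
$$g_w(v)/2\le\hat g(v)\le2g_w(v).\tag{5}$$
Part 2 follows, because every point of the returned set has $\hat g(v)\le1$.

**Claim 1.** *Steps 6 and 7 are executed $O(k\log n)$ times.*

*Proof.* Let $x$ be the weighting added in step 6, and let $w$ be the weighting just before. By (5), each of the $8m$ chosen points satisfies
$$\frac1{8m}\le x_vg_w(v)\le\frac1{2m}.\tag{6}$$
The coefficients of $Z_r$ are nonnegative, so $Z_r(w+x)\ge Z_r(w)(1+\sum_vx_vg_w(v))\ge2Z_r(w)$. Step 7 multiplies $Z_r$ by $(1-1/(4k))^r\ge3/4$. Each round thus multiplies $Z_r(w)$ by at least $3/2$.

Initially $Z_r(w)=(4n^2)^{-r}Z_r(\mathbf 1_Q)>0$. A point is chosen at most once and receives weight at most $1/4$, so $w\le\mathbf 1_Q$ throughout. There are therefore at most $k\log_{3/2}(4n^2)$ rounds. □

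Each round, including the last, removes at most $8m$ points from $C$ and takes time $|P|\,\mathrm{poly}(k,\log n)$. This proves part 1 and the time bound.

**Claim 2.** *At termination, $|z|\le8k$, and $z_vg_w(v)\le1/(2m)$ for every $v\in Q$.*

*Proof.* Step 6 adds total weight at most 2, and $(8k+2)(1-1/(4k))\le8k$. The first bound follows by induction. When $z_v$ is assigned, (6) gives the second bound with respect to the old weighting. Adding weight cannot increase $g_w(v)$, by Lemma 2.2(2), and the scaling in step 7 leaves $z_vg_w(v)$ unchanged. □

In particular, $y=2z+\frac2n\mathbf 1_P$ has $|y|\le16k+2\le18k$. Now let $|D|<m$. By (2) and Claim 2, $z|_D\preceq\frac12w$. Since $w=z|_D+z|_{P\setminus D}+\zeta\mathbf 1_Q$, we get
$$w\preceq2z|_{P\setminus D}+2\zeta\mathbf 1_Q.\tag{7}$$

The $m$ sets removed in step 1 are disjoint, so one of them avoids $D$. It is the support of $\mathrm{sk}(\mathbf 1_{Q'})$ for some $Q'\supseteq Q$, and every weight in this sketch is at most $2n$. Hence
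$$\mathbf 1_Q\preceq\mathbf 1_{Q'}\preceq2\,\mathrm{sk}(\mathbf 1_{Q'})\preceq4n\,\mathbf 1_{P\setminus D}.$$
Substituting this in (7), with $\zeta\le1/(4n^2)$, gives $w\preceq y|_{P\setminus D}$. This proves part 3. □

### B.4 Proof of Lemma 3.4

Write $Z(T)$ for $Z(\mathbf 1_T)$. For $|T|>k$ we have $\sum_{u\in T}Z(T\setminus\{u\})=(|T|-k)Z(T)$. So the best removal of one point keeps at least a fraction $1-k/|T|$ of $Z(T)$.

Start with the greedy solution $T$, built by adding $k$ times the point farthest from the current span. It satisfies $\mathrm{vol}^2(T)\ge\mathrm{OPT}(U)/(k!)^2$ [Çivril and Magdon-Ismail, 2009]. While some $v\in U\setminus T$ has $Z(T\cup\{v\})>2Z(T)$, add it. Whenever $|T|$ reaches $3k+1$, make the best removal. Each round multiplies $Z(T)$ by at least $4/3$, and $Z(T)\le\binom{3k}k\mathrm{OPT}(U)$ after every round. So the search ends after $O(k\log(2k))$ rounds.

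At the end, every point outside $T$ has gain at most 1. Adding the points of an optimal set and using Lemma 2.2(2) gives $\mathrm{OPT}(U)\le2^kZ(T)$. Now make best removals until a set $S$ of $k$ points remains. Then
$$\mathrm{vol}^2(S)\ge Z(T)\prod_{i=k+1}^{|T|}\Big(1-\frac ki\Big)=\frac{Z(T)}{\binom{|T|}k}.$$
The lemma follows from $\binom{3k}k\le7^k$. □

## C The lower bound – Full proof of Theorem 3.5

Notation in this section is independent of Section B. Suppose that an algorithm as in the theorem exists. Let $\ell=\lceil1/\epsilon\rceil$. Since $\epsilon<1/(\ell-1)$, we can write
$$(1-1/\ell)(1+\epsilon)=1-2\delta\quad\text{with }\delta>0.$$
Let $c$ be the constant that Hypothesis 2.3 gives for $\delta$. We show how to decide a formula with $N$ variables and at most $cN$ clauses in time $O(2^{(1-\delta)N})$. We may assume that $N$ is large and divisible by $\ell$.

### C.1 Encoding partial assignments

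Let $\tau=\lceil\log^2N\rceil$ and $\nu=\lceil cN/\tau\rceil$, and let $q$ be a prime in $[N,2N]$. Repeating clauses if needed, arrange them in an array with $\tau$ rows and $\nu$ columns.

For a partial assignment $a$, let $f_a$ be the vector of $\tau$ polynomials over $\mathbb F_q$, each of degree less than $\nu$, defined as follows. For $t\in\{1,\ldots,\nu\}$, the $i$th coordinate of $f_a(t)$ is 0 if $a$ makes some literal of the clause in row $i$ and column $t$ true, and 1 otherwise. Put $\pi(X)=\prod_{t=1}^\nu(X-t)$.

For $\theta=(\theta_1,\theta_2)\in\mathbb F_q^*\times\mathbb F_q$ and $1\le p\le\ell$, let
$$\mathrm{hash}_{\theta,p}(y)=((\theta_1y+\theta_2)\bmod q)\bmod p.$$
Two distinct field elements collide for at most a $1/p$ fraction of the choices of $\theta$ [Carter and Wegman, 1979].

There are $s_0=(q-\nu)q(q-1)$ pairs $(\xi,\theta)$ with $\xi\in\mathbb F_q\setminus\{1,\ldots,\nu\}$. Let $s$ be the least power of two that is at least $Ns_0$. List the pairs cyclically to get a sequence $(\xi_i,\theta^{(i)})_{i\in[s]}$. Each pair appears at most $(1+1/N)s/s_0$ times.

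A *cell* is a pair $(i,z)\in[s]\times\mathbb F_q^\tau$, and there are $M=sq^\tau$ cells. For a fixed modulus $p$, we make two definitions.

- The *label* that a partial assignment $a$ gives to cell $(i,z)$ is $\mathrm{hash}_{\theta^{(i)},p}(\langle f_a(\xi_i),z\rangle)$.
- A *witness* for a partial assignment $b$ is a pair $(u,\mu)$, where $u\in\mathbb F_q^\tau$ and $\mu$ is a polynomial of degree less than $2\nu$ that vanishes on $\{1,\ldots,\nu\}$. For each $i\in[s]$, the witness *visits* the cell $(i,\ f_b(\xi_i)+\pi(\xi_i)u)$ and *guesses* the value $\mathrm{hash}_{\theta^{(i)},p}(\mu(\xi_i))$ there.

Each $b$ has $q^{\tau+\nu}=2^{o(N)}$ witnesses.

**Lemma C.1.** *Let $a$ and $b$ assign complementary sets of variables, and let $1\le p\le\ell$. Call a guess correct if it equals the label given by $a$.*

1. *If $(a,b)$ satisfies the formula, then there are $q^\tau$ witnesses for $b$ that guess correctly everywhere and together visit every cell exactly once.*
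2. *Otherwise, every witness for $b$ makes at most $(1/p+o(1))s$ correct guesses, where the $o(1)$ term is uniform in $a$, $b$ and the witness.*

*Proof.* For $u\in\mathbb F_q^\tau$, let $\mu_u=\langle f_a,\ f_b+\pi u\rangle$. This polynomial has degree less than $2\nu$. The label of the $i$th cell visited by $(u,\mu)$ is the hash of $\mu_u(\xi_i)$. For $1\le t\le\nu$, the value $\mu_u(t)$ counts the clauses in column $t$ that $(a,b)$ fails to satisfy. This count is at most $\tau<q$. So $\mu_u$ vanishes on $\{1,\ldots,\nu\}$ exactly when $(a,b)$ is satisfying.

If it is satisfying, each $(u,\mu_u)$ is a witness whose guesses are all correct. Since $\pi(\xi_i)\ne0$, the map $u\mapsto f_b(\xi_i)+\pi(\xi_i)u$ is a bijection for every $i$. This proves part 1.

If not, every witness $(u,\mu)$ has $\mu\ne\mu_u$. These polynomials agree at fewer than $2\nu$ points, and elsewhere a correct guess requires a hash collision. The fraction of correct guesses is therefore at most
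$$\Big(1+\frac1N\Big)\Big(\frac{2\nu}{q-\nu}+\frac1p\Big)=\frac1p+o(1).\qquad\square$$

### C.2 The update sequence

Give each cell $\ell$ coordinates, so that $d=k=\ell M$. Split the variables into $\ell$ equal blocks, and write $x_j$ for an assignment to block $j$. Put $p_j=\ell-j+1$ and $\Lambda=2\ell$.

We define disjoint coordinate sets $F_1,\ldots,F_\ell$, each containing one coordinate of every cell. Once $F_1,\ldots,F_{j-1}$ are defined, each cell has $p_j$ *remaining* coordinates, which we number $0,\ldots,p_j-1$ in increasing order. From each cell, $F_j$ takes the remaining coordinate whose number is the label given by $(x_1,\ldots,x_j)$ with modulus $p_j$. Thus $F_j$ depends only on $x_1,\ldots,x_j$. As $p_\ell=1$, the set $F_\ell$ does not depend on $x_\ell$.

The family $\mathcal V_j$ has one vector for each choice of

- an assignment $b$ to blocks $j+1,\ldots,\ell$ (the empty assignment if $j=\ell$),
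- a witness for $b$, and
- a row $\chi\in\{\pm1\}^s$ of the Sylvester Hadamard matrix of order $s$.

In the $i$th cell visited by the witness, the vector has entry $\Lambda^j\chi_i$ on the remaining coordinate numbered by its guess, with modulus $p_j$. All its other entries are zero.

The family $\mathcal V_j$ depends only on $x_1,\ldots,x_{j-1}$. Each of its vectors has $s$ nonzero entries, all in $F_j\cup\cdots\cup F_\ell$. An entry lies in $F_j$ exactly when the corresponding guess is correct for $a=(x_1,\ldots,x_j)$.

The updates are generated by the following recursion, started at $j=1$.

1. Given $x_1,\ldots,x_{j-1}$, insert $\mathcal V_j$.
2. If $j=\ell$, read the algorithm's output. We call this moment a *leaf*. Otherwise, recurse on every choice of $x_j$.
3. Delete $\mathcal V_j$ in reverse order.

The total number of updates is
$$n:=2\sum_{j=1}^\ell2^{(j-1)N/\ell}\cdot2^{(\ell-j)N/\ell}\,q^{\tau+\nu}s=2^{(1-1/\ell)N+o(N)},$$
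and this also bounds the number of live points. Each vector can be generated in time $\mathrm{poly}(k,N)$ and has entries at most $(2\ell)^\ell$ in absolute value. Moreover, $k=2^{O(\log^3N)}$. So the three restrictions in the theorem hold.

### C.3 The volume gap

Define
$$\Gamma=\prod_{j=1}^\ell(s\Lambda^{2j})^M\qquad\text{and}\qquad\Gamma'=\Gamma\cdot\frac{(1+1/\ell)^k}{(\ell!)^M}.$$

**Claim 3.** *If the formula is satisfiable, then $\mathrm{OPT}\ge\Gamma$ at some leaf.*

*Proof.* Let $(x_1,\ldots,x_\ell)$ be satisfying, and consider the leaf given by $x_1,\ldots,x_{\ell-1}$. For each $j$, apply Lemma C.1(1) with $a=(x_1,\ldots,x_j)$, $b=(x_{j+1},\ldots,x_\ell)$ and $p=p_j$. Take all $s$ vectors of each of the resulting $q^\tau$ witnesses. These $M$ vectors of $\mathcal V_j$ are supported in $F_j$ and have squared length $s\Lambda^{2j}$.

Vectors from the same witness are orthogonal, because the rows of a Hadamard matrix are. Vectors from different witnesses, or from different values of $j$, have disjoint supports. Together they form $k$ orthogonal live vectors with squared volume $\Gamma$. □

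**Claim 4.** *If the formula is unsatisfiable, then $\mathrm{OPT}<\Gamma'$ at every leaf.*

*Proof.* Fix a leaf. For every $j$, divide the coordinates in $F_j$ by $\Lambda^j\sqrt{s/p_j}$. Since $k=d$, this divides every squared $k$-volume by $\Gamma/(\ell!)^M$.

Consider a vector of $\mathcal V_j$ after this rescaling. By Lemma C.1(2), at most $(1/p_j+o(1))s$ of its nonzero entries lie in $F_j$, and each of these has square $p_j/s$. Every other nonzero entry lies in some $F_{j'}$ with $j'>j$, and has square at most $\ell/(s\Lambda^2)$. The squared length of the vector is therefore at most
$$1+\frac1{4\ell}+o(1)<1+\frac1\ell.$$
By Hadamard's inequality, any $k$ rescaled live vectors have squared volume less than $(1+1/\ell)^k$. Undoing the rescaling proves the claim. □

Since $\ell!\ge e(\ell/e)^\ell\ge(1+1/\ell)^\ell(\ell/e)^\ell$ and $k=\ell M$, we have
$$\Gamma'\le(e/\ell)^k\,\Gamma\le(e\epsilon)^k\,\Gamma.$$

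Run $O(N)$ independent copies of the assumed algorithm, and take the median of their outputs at each leaf. There are at most $2^N$ leaves. By a Chernoff bound and a union bound, with probability at least $9/10$ all the medians lie in the promised range. In that case, Claims 3 and 4 show that some median is at least $\Gamma'$ if and only if the formula is satisfiable.

The expected running time is $n^{1+\epsilon}\,\mathrm{poly}(k,N)=2^{(1-2\delta)N+o(N)}$. Stopping after ten times this bound adds at most $1/10$ to the error probability. We obtain a bounded-error algorithm that runs in time $O(2^{(1-\delta)N})$, contradicting Hypothesis 2.3. □

## D Necessity of deletions for the lower bound

Consider an insertion-only sequence in which all points may be stored. Let $\Delta$ be the final optimum divided by the squared volume of the first linearly independent $k$-set, in analogy with Bhaskara et al. [2020].

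Start the local search of Section B.4 from that first set. Test each arriving point against $T$, and rescan all stored points whenever $T$ changes. After each insertion, obtain the output by making best removals from a copy of $T$. The analysis in Section B.4 gives a factor $14^k$ at all times. It also shows that $T$ changes $O(k+\log\Delta)$ times, so the amortized update time is $(1+\log\Delta)\,\mathrm{poly}(k)$.

For integer vectors in $\mathbb R^k$ with entries bounded by a constant, every nonzero squared volume lies between 1 and $k^{O(k)}$ when $k\ge2$. The update time is then $\mathrm{poly}(k)$. So for $\epsilon\le1/(14e)$, Theorem 3.5 would be false without deletions.
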